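# Hidden deformation and rigidity for divergence rate fields in stochastic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divergence rate field of Branicki and Uda compares a probability measure on initial separations, which we call the probe, with its noise-averaged image under a stochastic flow. We ask whether a small field forces the individual realisations to be nearly rigid at the scale of the probe. We consider flows of diffeomorphisms of $\mathbb R^d$, $d\geqslant2$, over a fixed time interval, and isotropic probes with positive, bounded, continuous densities. Suppose that the probe is not the law of a difference of two terms of an infinite exchangeable sequence. Then a small mean of the field over a large ball forces a small mean deviation from rigid motion. For all other probes this implication fails for every bounded divergence. For the Gaussian-regularised uniform measure on a ball of positive radius, we bound the integrated deviation by the integrated square root of the field, plus a cut-off term. This exponent is optimal for the Kullback–Leibler divergence. For a purely Gaussian probe, we exhibit smooth Brownian flows with arbitrarily large Lyapunov exponent whose Kullback–Leibler divergence is arbitrarily small at all points and all times.

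## 1. Introduction

Let $\phi_{t_0,t}(\cdot,\omega)$ be a stochastic flow of diffeomorphisms of $\mathbb R^d$. Release two trajectories from $x$ and $x+Y$, where $Y$ has an isotropic law $\mu$ and is independent of the flow. At time $t$ their separation has some law $\mu^x$. Branicki and Uda [5] proposed the field
$$x\mapsto (t-t_0)^{-1}\,\mathcal D_\varphi(\mu^x\|\mu),$$
where $\mathcal D_\varphi$ is a $\varphi$-divergence, as a nonlinear measure of expansion. They use it for Lagrangian uncertainty quantification in [6].

Rigid motions preserve $\mu$, so a large value of this field certifies that the flow deforms. The meaning of a small value is less clear. The law $\mu^x$ is averaged over the noise before the divergence is taken, and it does not record which initial separation produced which final one. Pairs that separate in one realisation may therefore be balanced by pairs that approach in another. This suggests three questions.

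**(i)** If the field vanishes identically, is almost every realisation a rigid motion?

**(ii)** If the field is small on a large region, are most realisations nearly rigid there at the scale of $\mu$?

**(iii)** When they are, at what rate?

The answer to (i) is yes for every $\mu$ in the class considered below. The answer to (ii) depends on $\mu$, and we give an exact criterion for bounded divergences. The criterion divides the family used in [5], namely uniform measures on balls of radius $\varepsilon\geqslant0$ convolved with a Gaussian. For $\varepsilon>0$ the answer is yes, and we settle (iii) with the optimal exponent. For $\varepsilon=0$ it is no.

The closest results on stochastic flows concern different quantities. In [5, §5], averaged Lyapunov exponents are bounded through divergence rates of the *derivative* flow. It is also shown there that the noise-averaged divergence is at most the expected pathwise divergence, whereas (ii) calls for a bound in the opposite direction. Baxendale [3] relates Lyapunov exponents to relative entropy computed before averaging over the noise. In geometry, the theorem of Beckman and Quarles [4] and the rigidity estimate of Friesecke, James and Müller [9] start from information on individual distances or strains. Mémoli and Needham [12] study what exact distributions of distances determine about a metric measure space. Here only a distribution is available, and it is both approximate and averaged over random maps. We know of no earlier treatment of (ii) or (iii).

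Several of our tools come from elsewhere. The minimum of the Fourier transform of a radial measure is the basis of spectral bounds for distance-avoiding sets [1], and complete positivity was introduced in that subject in [7]. The flows of §6 belong to a class analysed by van Bargen and Dimitroff [2]. The short-correlation limit that we take in this class is familiar from the theory of transport noise [10].

Section 2 fixes the setting and summarises the results, and §3 collects background material. Questions (i) and (iii) are treated in §4, and question (ii) in §5. The Gaussian case is worked out in §6, and §7 lists what remains open. Two computations are deferred to the Appendix.

## 2. Main results

### 2.1. Basic setup and notation

Throughout, $d\geqslant2$. A *probe* is a rotation-invariant probability measure $\mu$ on $\mathbb R^d$ with a positive, bounded, continuous density $\rho$. The *regularised uniform probe* $\mu_{\varepsilon,\varkappa}$ of [5, §4.3] is the convolution of the uniform law on the ball $B_\varepsilon(0)$ with $\mathcal N(0,\varkappa^2I)$, where $\varkappa>0$. For $\varepsilon=0$ it is Gaussian. We centre probes at the origin because they describe separations.

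A *flow* is a stochastic flow of $\mathcal C^1$-diffeomorphisms of $\mathbb R^d$ [11]. We assume no Markov property and no moment bounds. Fix $t_0<t$ and write $\phi=\phi_{t_0,t}$. The centred two-point motion is
$$\Phi^x(z)=\phi(x+z)-\phi(x).$$
Let $Y\sim\mu$ be independent of the flow, and let $\mu^x$ be the law of $\Phi^x(Y)$.

Let $\varphi\in\mathcal C^2(0,\infty)$ be strictly convex, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)>0$. The *$\varphi$-divergence rate field* is $\mathsf D_\varphi/(t-t_0)$, where
$$\mathsf D_\varphi(x)=\int\varphi(d\mu^x/d\mu)\,d\mu .$$
The Kullback–Leibler (KL) divergence corresponds to $\varphi(u)=u\log u-u+1$. We call a divergence *bounded* if $\varphi(u)\leqslant C|u-1|$. The Hellinger and Jensen–Shannon divergences are examples. Set
$$\mathsf V(x)=\|\mu^x-\mu\|_{\rm TV}=\int(1-d\mu^x/d\mu)_+\,d\mu .$$
Since $\varphi(u)\geqslant c(1-u)^2$ on $(0,1]$, we have
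$$\mathsf V\leqslant C_\varphi\sqrt{\mathsf D_\varphi}\quad\text{for every }\varphi,\qquad \mathsf D_\varphi\leqslant C_\varphi\mathsf V\quad\text{for bounded divergences}. \tag{2.1}$$

We measure the deformation of individual realisations by the *stretch* $\mathsf S$ and the *non-rigidity* $\mathsf N$:
$$\mathsf S(x)=\mathbb E\big[1\wedge(|\Phi^x(Y)|-|Y|)^2\big],\qquad 
\mathsf N(x)=\mathbb E\min_{Q\in O(d)}\int 1\wedge|\Phi^x(z)-Qz|^2\,\mu(dz).$$
Clearly $\mathsf S\leqslant\mathsf N\leqslant1$. The mean of a function $f$ over a ball $B$ is denoted by $\langle f\rangle_B$.

### 2.2. Outline of main results

**(I)** Call $\mu$ *completely positive* if it is the law of $U_1-U_0$ for an infinite exchangeable sequence $(U_i)$. If the probe is not completely positive, then for any sequence of flows and any balls with radii tending to infinity,
$$\langle\mathsf D_\varphi\rangle_B\to0\quad\Longrightarrow\quad\langle\mathsf N\rangle_B\to0 .$$
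If the probe is completely positive, this fails for every bounded divergence (Theorem 5.1). An identically vanishing field forces rigid motion for every probe (Proposition 4.1).

**(II)** For $\mu_{\varepsilon,\varkappa}$ with $\varepsilon>0$, every flow and every compactly supported Lipschitz function $\chi$ satisfy
$$\int\chi^2\,\mathsf N\,dx\leqslant C\int\chi^2\sqrt{\mathsf D_\varphi}\,dx+C\int|\nabla\chi|^2dx,$$
with $C=C(d,\varepsilon,\varkappa,\varphi)$. The square root is optimal for the KL divergence (Theorem 4.2).

**(III)** For the standard Gaussian probe and small $\ell>0$, there is a smooth Brownian flow with top Lyapunov exponent $d/(2\ell^2)-1$ whose KL divergence is at most $C\ell^{d+2}$ for all $x$ and $t$. At each fixed $t>t_0$, its stretch has a positive limit as $\ell\to0$ (Theorem 6.1).

## 3. General framework and background results

Let $\sigma$ be the uniform probability measure on the unit sphere. Write $e_k(z)=e^{ik\cdot z}$, $\hat\mu(k)=\int e_k\,d\mu$ and $\mathcal J(|z|)=\int e^{ik\cdot z}\sigma(dk)$. Since $d\geqslant2$, we have $\mathcal J(s)<1$ for $s>0$, and $\mathcal J(s)\to0$ as $s\to\infty$. Together with Taylor's formula, this gives
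$$c\,(1\wedge|p|^2)\leqslant 1-\mathcal J(|p|)=\frac12\int|e^{ik\cdot p}-1|^2\sigma(dk)\leqslant\frac{|p|^2}{2d}. \tag{3.1}$$
The upper bound is asymptotically exact as $p\to0$.

**Definition 3.1 (*Completely positive law*).** A probability measure on $\mathbb R^d$ is completely positive if it is the law of $U_1-U_0$ for some infinite exchangeable sequence $(U_i)_{i\geqslant0}$ in $\mathbb R^d$.

By de Finetti's theorem, these laws are the mixtures of autocorrelations of probability measures. In particular, their Fourier transforms are nonnegative. Centred Gaussians are examples.

**Lemma 3.2.** *The completely positive laws form a convex, weakly closed set.*

*Proof.* Mixtures of exchangeable laws are exchangeable, which gives convexity. Suppose that $(U_i^n)_{i\geqslant0}$ represents $\nu_n$ and that $\nu_n\to\nu$. The sequences $(U^n_i-U^n_0)_{i\geqslant1}$ are exchangeable. They are tight because each coordinate has law $\nu_n$. Any limit point represents $\nu$. ∎

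**Remark 3.3.** Positivity of $\hat\mu$ is a strictly weaker condition. In the plane, $\nu=0.3\,\delta_0+0.7\,\sigma$ has a positive Fourier transform, since $\min J_0>-0.403$. However, a planar sequence with all distances in $\{0,1\}$ takes at most three values. If it is exchangeable, counting equal pairs gives $\mathbb P(U_0=U_1)\geqslant1/3$, which is the Motzkin–Straus bound [13]. So $\nu$ is not completely positive. By Lemma 3.2, neither is its convolution with a sufficiently narrow Gaussian.

Let $\mathscr P$ be the cone of $b\in L^\infty(\mathbb R^d)$ such that $\iint b(y-y')f(y)\overline{f(y')}\,dy\,dy'\geqslant0$ for all $f\in\mathcal C_c(\mathbb R^d;\mathbb C)$.

**Theorem 3.4 (*Bochner, F. Riesz* [8]).** *A function belongs to $\mathscr P$ if and only if it agrees almost everywhere with $\int e_k\,m(dk)$ for a finite positive measure $m$.*

**Definition 3.5 (*Spectral well*).** Let $\hat\mu_*=\int\mathcal J(|z|)\mu(dz)$ be the value of $\hat\mu$ on the unit sphere. A probe has a *spectral well* if its sixth moment is finite and, for some $c>0$,
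$$\hat\mu(\zeta)-\hat\mu_*\geqslant c\,\big(1\wedge(|\zeta|-1)^2\big)\qquad\text{for all }\zeta\in\mathbb R^d. \tag{3.2}$$

**Lemma 3.6.** *If $\varepsilon>0$, then a suitable dilation of $\mu_{\varepsilon,\varkappa}$ has a spectral well.*

*Proof.* See Appendix A.1.

## 4. Rigidity estimates from divergence rate fields

### 4.1. Vanishing fields

Let $J=|\det D\phi|$, and let $\rho^x_\omega$ be the density of the image of $\mu$ under a single realisation of $\Phi^x$. Thus
$$\rho^x_\omega(\Phi^x(z))\,J(x+z)=\rho(z), \tag{4.1}$$
and $\mu^x$ has density $\mathbb E\rho^x_\omega$.

**Proposition 4.1.** *Let $\mu$ be any probe.*

*(a) If $\mathbb E[1/J(y)]\leqslant1$ for all $y$, as for incompressible flows, then*
$$\mathbb E\|\rho^x_\omega-\rho\|_{L^2}^2\leqslant2\|\rho\|_\infty\mathsf V(x).$$

*(b) If a flow satisfies $\mathsf D_\varphi(x)=0$ for all $x$, then $\phi$ is almost surely an isometry.*

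*Proof.* (a) By (4.1), $\mathbb E\|\rho_\omega^x\|_{L^2}^2=\int\rho(z)^2\,\mathbb E[1/J(x+z)]\,dz\leqslant\|\rho\|^2_{L^2}$. Expanding the square therefore bounds the left-hand side by $2\int\rho\,d(\mu-\mu^x)$.

(b) For each $x$ we have $\mathbb E\rho^x_\omega(z)=\rho(z)$ for almost every $z$. Let $z\to0$ through such points. Fatou's lemma gives $\rho(0)\mathbb E[1/J(x)]\leqslant\rho(0)$, so (a) applies. Using a countable dense set of points $x$ and continuity, we obtain almost surely
$$\rho(\Phi^x(z))J(x+z)=\rho(z)\qquad\text{for all }x,z.$$
Taking $z=0$ gives $J\equiv1$. Each $\Phi^x$ is therefore a homeomorphism that fixes $0$ and preserves $\rho$. It preserves the component of $\{\rho>\rho(0)/2\}$ containing $0$, which is a ball of some finite radius $r$. Hence $\phi$ preserves the distance $r$. By [4], a self-map of $\mathbb R^d$, $d\geqslant2$, that preserves one positive distance is an isometry. ∎

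The proof of (b) evaluates a density at a single point, and a small divergence does not control that value. A stable estimate needs another argument.

### 4.2. Regularised uniform probes

**Theorem 4.2.** *Let $\mu=\mu_{\varepsilon,\varkappa}$ with $\varepsilon>0$. There is $C=C(d,\varepsilon,\varkappa)$ such that, for every flow and every real compactly supported Lipschitz function $\chi$,*
$$\int\chi^2\,\mathsf N\,dx\leqslant C\int\chi^2\,\mathsf V\,dx+C\int|\nabla\chi|^2dx. \tag{4.2}$$
*By (2.1), $\mathsf V$ may be replaced by $C_\varphi\mathsf D_\varphi^{1/2}$. For the KL, Hellinger and chi-squared divergences, the exponent $1/2$ cannot be increased.*

**Remark 4.3.** (i) If $\varkappa/\varepsilon$ is fixed and the lengths in $\mathsf N$ are measured in units of $\varepsilon$, the last term becomes $C\varepsilon^2\int|\nabla\chi|^2$ and $C$ is independent of $\varepsilon$.

(ii) No pointwise bound is possible. A differential rotation $\Phi^x(z)=Q(|z|)z$ about one point $x$ can have $\mathsf V(x)=0<\mathsf N(x)$.

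The proof tests $\mu^x-\mu$ against a single function. Put
$$\mathsf H(x)=\int\mathcal J(|z|)\,(\mu^x-\mu)(dz).$$
Since $\mathcal J$ is $1$-Lipschitz and bounded by $1$,
$$|\mathsf H|\leqslant2\mathsf V,\qquad|\mathsf H|\leqslant2\sqrt{\mathsf S}. \tag{4.3}$$

**Proposition 4.4.** *If $\mu$ has a spectral well, then for every flow and every $\chi$ as above,*
$$\int\chi^2\,\mathsf N\,dx\leqslant C\int\chi^2|\mathsf H|\,dx+C\int|\nabla\chi|^2dx,\qquad C=C(d,\mu).$$

A change of the unit of length preserves total variation and alters $\mathsf N$ by bounded factors. So (4.2) follows from Proposition 4.4, Lemma 3.6 and (4.3). Optimality is proved in Appendix A.2.

We split the proof of the proposition into two lemmas. The first shows that the functions $e^{ik\cdot\phi}$, $|k|=1$, are locally close to plane waves. The second assembles these waves into one orthogonal matrix. Constants depend only on $d$ and $\mu$.

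Write $\|f\|_\chi=\|\chi f\|_{L^2}$ and $\mathfrak g=\|\nabla\chi\|_{L^2}$. We have $\|\chi(\cdot+z)-\chi\|_{L^2}\leqslant|z|\mathfrak g$. Hence, for bounded $f$ and a Schwartz function $\beta$,
$$\|f(\cdot+z)\|_\chi\leqslant\|f\|_\chi+|z|\,\|f\|_\infty\mathfrak g,\qquad
\|\chi(\beta*f)-\beta*(\chi f)\|_{L^2}\leqslant C_\beta\|f\|_\infty\mathfrak g. \tag{4.4}$$

**Lemma 4.5.** *Let $\mu$ have a spectral well, and let $u:\mathbb R^d\to\mathbb C$ be measurable with $|u|=1$. Define*
$$H_u(x)=\int{\rm Re}\big(u(x+z)\overline{u(x)}\big)\mu(dz)-\hat\mu_*,\qquad
\mathcal E^2=\mathfrak g^2+\int(\hat\mu-\hat\mu_*)\,|\widehat{\chi u}|^2\frac{d\zeta}{(2\pi)^d}.$$
*Then*
$$\mathcal E^2\leqslant\int\chi^2H_u\,dx+C\mathfrak g^2. \tag{4.5}$$
*Moreover, there is a vector field $\xi$, with $|\xi|\leqslant M=M(d)$, such that for all $z$*
$$\big\||\xi|^2-1\big\|_\chi\leqslant C\mathcal E,\qquad
\big\|u(\cdot+z)\bar u-e^{i\xi\cdot z}\big\|_\chi\leqslant C(1+|z|)^3\mathcal E. \tag{4.6}$$

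*Proof.* Since $\mu$ is symmetric, the weight $\chi(x)^2$ in the double integral contained in $\int\chi^2H_u$ can be replaced by
$$\tfrac12\big(\chi(x)^2+\chi(x+z)^2\big)=\chi(x)\chi(x+z)+\tfrac12\big(\chi(x+z)-\chi(x)\big)^2.$$
Apply Plancherel's theorem to the first term. The second contributes at most $C\mathfrak g^2$ in absolute value. This proves (4.5).

Fix a Schwartz function $\beta$ whose Fourier transform is compactly supported and equals $1$ on $B_2(0)$. Set
$$v=\beta*u,\qquad f=\Delta v+v,\qquad a=|v|^2-1,\qquad\xi={\rm Im}(\bar v\nabla v).$$
These functions and their derivatives are bounded independently of $u$. By (3.2),
$$|1-\hat\beta|^2+\big|(1-|\zeta|^2)\hat\beta\big|^2\leqslant C(\hat\mu-\hat\mu_*).$$
With (4.4), this gives $\|u-v\|_\chi+\|f\|_\chi\leqslant C\mathcal E$.

Next, $|a|\leqslant C|u-v|$ because $|u|=1$. The Fourier transform of $a$ is supported in a fixed ball, so each derivative of $a$ is the convolution of $a$ with a fixed Schwartz function. By (4.4) again, the bounded function
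$$q=|u-v|+|f|+|a|+|\nabla a|+|\Delta a|$$
satisfies $\|q\|_\chi\leqslant C\mathcal E$.

Multiplying $\bar v\nabla v=\frac12\nabla a+i\xi$ by $v$ gives the pointwise relation
$$\nabla v=i\xi v+O(q). \tag{4.7}$$
Hence $|\nabla v|^2=|\xi|^2+O(q)$. Also $\frac12\Delta a=|\nabla v|^2-1-a+{\rm Re}(\bar vf)$. It follows that $|\xi|^2-1=O(q)$, which is the first bound in (4.6).

Direct differentiation and (4.7) give
$${\rm div}\,\xi={\rm Im}(\bar vf)=O(q),\qquad
\partial_i\xi_j-\partial_j\xi_i=2\,{\rm Im}(\partial_i\bar v\,\partial_jv)=O(q).$$
Apply the $L^2$ identity $\|\nabla F\|^2=\|{\rm div}F\|^2+\sum_{i<j}\|\partial_iF_j-\partial_jF_i\|^2$ to $F=\chi\xi$. This yields $\|\nabla\xi\|_\chi\leqslant C\mathcal E$.

Finally, differentiate $s\mapsto v(x+sz)e^{i(1-s)\xi(x)\cdot z}$ and use (4.7) to get
$$|v(x+z)-v(x)e^{i\xi(x)\cdot z}|\leqslant C\int_0^1\big(|z|\,q+|z|^2|\nabla\xi|\big)(x+sz)\,ds.$$
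Take $\|\cdot\|_\chi$, use (4.4), and replace $v$ by $u$ at both points. This gives the second bound in (4.6). ∎

**Lemma 4.6.** *Let $\mu$ be a probe with finite second moment. Let $p:\mathbb R^d\to\mathbb R^d$ and $\xi:S^{d-1}\to\mathbb R^d$ be measurable, with $|\xi|\leqslant M$. Put*
$$\delta^2=\iint|e^{ik\cdot p(z)}-e^{i\xi(k)\cdot z}|^2\sigma(dk)\mu(dz)+\int(|\xi|^2-1)^2d\sigma .$$
*Then $\int1\wedge|p(z)-Qz|^2\mu(dz)\leqslant C\delta^2$ for some $Q\in O(d)$, where $C=C(d,\mu,M)$.*

*Proof.* We may assume that $\delta$ is small. By (3.1), there is $c_1>0$ such that $\|e^{ik\cdot p}-1\|_{L^2(\sigma)}\geqslant c_1$ whenever $|p|\geqslant1$. Choose $r>0$ with $Mr\leqslant\min(1,c_1/2)$, and set
$$G=\{z\in B_r(0):|p(z)|\leqslant1\}.$$
On $B_r(0)\setminus G$, the inner integral in the definition of $\delta^2$ is at least $c_1^2/4$. Therefore $\mu(B_r(0)\setminus G)\leqslant C\delta^2$. By isotropy, for small $\delta$,
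$$\int_G(\zeta\cdot z)^2\mu(dz)\geqslant c|\zeta|^2\qquad\text{for all }\zeta. \tag{4.8}$$

For $z\in G$ the two phases differ by at most $2<\pi$. Consequently
$$\int_G\int|k\cdot p(z)-\xi(k)\cdot z|^2\sigma(dk)\mu(dz)\leqslant C\delta^2.$$
Write $\xi(k)=A^{\top}k+\xi^\perp(k)$, where each component of $\xi^\perp$ is orthogonal in $L^2(\sigma)$ to the linear functions. The function $k\mapsto k\cdot(p(z)-Az)$ is linear, so the last bound and (4.8) give $\|\xi^\perp\|_{L^2(\sigma)}\leqslant C\delta$.

The matrix $A$ is bounded in terms of $M$. The second term of $\delta^2$ therefore gives $\|k^\top(AA^\top-I)k\|_{L^2(\sigma)}\leqslant C\delta$, and hence $|AA^\top-I|\leqslant C\delta$. By polar decomposition, $|A-Q|\leqslant C\delta$ for some $Q\in O(d)$. Thus $\|\xi-Q^\top k\|_{L^2(\sigma)}\leqslant C\delta$, and
$$\iint|e^{ik\cdot(p(z)-Qz)}-1|^2\sigma(dk)\mu(dz)\leqslant2\delta^2+C\delta^2\int|z|^2d\mu .$$
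The claim follows from (3.1). ∎

*Proof of Proposition 4.4.* For each realisation and each unit vector $k$, apply Lemma 4.5 to $u_k=e^{ik\cdot\phi}$. This gives $\mathcal E_k$ and $\xi_k(x)$, which are jointly measurable by construction. Note that
$$u_k(x+z)\overline{u_k(x)}=e^{ik\cdot\Phi^x(z)},\qquad\mathbb E\int H_{u_k}\,\sigma(dk)=\mathsf H.$$
For each $(x,\omega)$, apply Lemma 4.6 with $p=\Phi^x$ and $\xi(k)=\xi_k(x)$. Integrate against $\chi^2$ and take expectations. By (4.6), the finite sixth moment and (4.5),
$$\int\chi^2\mathsf N\,dx\leqslant C\,\mathbb E\int\mathcal E_k^2\,\sigma(dk)\leqslant C\int\chi^2|\mathsf H|\,dx+C\mathfrak g^2. \qquad∎$$

## 5. Complete positivity and hidden deformation

The argument of §4.2 needs $\hat\mu$ to take a negative value. By Remark 3.3, the following criterion is strictly finer than the sign of $\hat\mu$.

**Theorem 5.1.** *Let $\mu$ be a probe.*

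*(a) Suppose that $\mu$ is not completely positive. For every $\eta>0$ there are $\delta,R_0>0$ such that, for every flow and every ball $B$ of radius at least $R_0$,*
$$\langle\mathsf V\rangle_B\leqslant\delta\quad\Longrightarrow\quad\langle\mathsf N\rangle_B\leqslant\eta .$$
*The same holds with any $\mathsf D_\varphi$ in place of $\mathsf V$, with $\delta$ depending also on $\varphi$.*

*(b) Suppose that $\mu$ is completely positive. For every ball $B$ and every $\delta>0$ there is a flow, generated by a random smooth compactly supported velocity field, such that*
$$\big\|{\rm Law}\big(Y,\Phi^x(Y)\big)-\mu\otimes\mu\big\|_{\rm TV}\leqslant\delta\qquad\text{for all }x\in B.$$
*In particular, on $B$ every bounded divergence is at most $C_\varphi\delta$, while*
$$\mathsf N\geqslant\mathsf S\geqslant\iint1\wedge(|z|-|z'|)^2\mu(dz)\mu(dz')-\delta.$$

### 5.1. Probes that detect deformation

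For part (a) we pass to a limiting Markov kernel on separations and iterate it. A kernel $K$ acts on functions by $Kb(z)=\int b(z')K(z,dz')$ and on measures by $\nu\mapsto\nu K$. We call it *radial* if $K(z,\cdot)$ is rotation-invariant and depends only on $|z|$.

**Proposition 5.2.** *Let $\phi_j$ be flow maps and let $B_j$ be balls of radii $R_j\to\infty$, with $\langle\mathsf V_j\rangle_{B_j}\to0$. Along a subsequence, there is a radial Markov kernel $K$ with $\mu K=\mu$ such that:*

1. *$\langle\mathsf S_j\rangle_{B_j}\to\iint1\wedge(|z'|-|z|)^2K(z,dz')\mu(dz)$;*
2. *$K\mathscr P\subset\mathscr P$;*
3. *if $\nu$ is completely positive and absolutely continuous, then so is $\nu K$.*

*Proof.* Let $X_j$ be uniform on $B_j$, and let $O,O'$ be Haar distributed on $O(d)$. Take them independent of each other and of $\phi_j$. Define
$$K_j(z,\cdot)={\rm Law}\big(O'[\phi_j(X_j+Oz)-\phi_j(X_j)]\big).$$
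Then $\|\mu K_j-\mu\|_{\rm TV}\leqslant\langle\mathsf V_j\rangle_{B_j}\to0$, so the measures $\mu(dz)K_j(z,dz')$ are tight. A subsequential limit has both marginals equal to $\mu$, and it is invariant under separate rotations of $z$ and $z'$. Write it as $\mu(dz)K(z,dz')$ with $K$ radial. Property 1 is immediate. Moreover,
$$\int a\,K_jb\,dz\to\int a\,Kb\,dz\qquad\text{for }a\in L^1\text{ and bounded continuous }b. \tag{5.1}$$
For $a\in\mathcal C_c$ this is weak convergence tested against $a(z)b(z')/\rho(z)$. The general case follows by density. Since $\mu K=\mu$ and $\rho>0$, the operator $K$ respects equality almost everywhere and preserves absolute continuity.

Translating $X_j$ by a vector $y$ changes its law by at most $C|y|/R_j$ in total variation. Put $u_j(y)=e_k(O'\phi_j(X_j+Oy))$. Then, locally uniformly in $y,y'$,
$$K_je_k(y-y')=\mathbb E\big[u_j(y)\overline{u_j(y')}\big]+o(1).$$
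The expectation is a positive-definite kernel, so (5.1) gives $Ke_k\in\mathscr P$. Property 2 follows from Theorem 3.4 and Fubini's theorem.

For property 3, let $(U_i)$ represent $\nu$ and be independent of everything else. Translate $X_j$ by $OU_0$. This shows that $\nu K_j$ is within $o(1)$ in total variation of the law of $U_1'-U_0'$, where
$$U_i'=O'\phi_j(X_j+OU_i).$$
This sequence is exchangeable. By (5.1), $\nu K_j\to\nu K$ weakly, and Lemma 3.2 applies. ∎

**Proposition 5.3.** *Let $K$ be a radial Markov kernel with $\mu K=\mu$ that has properties 2 and 3. Let $(Z,Z')$ have law $\mu(dz)K(z,dz')$. Then $\mu$ is completely positive, or $|Z'|=|Z|$ almost surely.*

*Proof.* The operator $K$ is a contraction of $L^2(\mu)$. By the mean ergodic theorem, the limit
$$g_k=\lim_{n\to\infty}\frac1n\sum_{i=1}^nK^ie_k$$
exists in $L^2(\mu)$, with $Kg_k=g_k$ and $\int g_k\,d\mu=\hat\mu(k)$. The averages are real, radial, bounded by $1$, and lie in $\mathscr P$. The same is therefore true of $g_k$. We use the continuous versions provided by Theorem 3.4.

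*Case 1: every $g_k$ is constant.* Let $\nu$ be the standard Gaussian law. The laws $n^{-1}\sum_{i=1}^n\nu K^i$ are completely positive by property 3. Since $\nu\ll\mu$, their characteristic functions converge to $\int g_k\,d\nu=\hat\mu(k)$. By Lévy's continuity theorem and Lemma 3.2, $\mu$ is completely positive.

*Case 2: one of these functions, say $g$, is not constant.* Stationarity and $Kg=g$ give
$$\mathbb E\big(g(Z')-g(Z)\big)^2=2\int g^2d\mu-2\int g\,Kg\,d\mu=0. \tag{5.2}$$
By Theorem 3.4 and rotation invariance, $g(z)=\int\mathcal J(|\zeta||z|)\,m(d\zeta)$, where $m$ is not concentrated at $0$. By (3.1),
$$g(0)-g(z)\geqslant c\int1\wedge(|\zeta|^2|z|^2)\,m(d\zeta).$$
The right-hand side is positive for $z\ne0$ and nondecreasing in $|z|$. Hence the open radial sets $A_\tau=\{g>g(0)-\tau\}$ have outer radii $r_\tau=\sup_{A_\tau}|z|>0$ that tend to $0$ as $\tau\downarrow0$. By (5.2), $K(z,A_\tau)=1$ for almost every $z\in A_\tau$.

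Now take any $k$, and let $h$ be the continuous version of $Ke_k$. Then
$$h(z)=\int\mathcal J(|k||z'|)K(z,dz')\qquad\text{for almost every }z.$$
By (3.1), $1-h\leqslant|k|^2r_\tau^2/(2d)$ almost everywhere on $A_\tau$. By continuity, this bound also holds on the sphere of radius $r_\tau$.

The function $h$ is real, and it is the Fourier transform of a positive measure $m_k$ of mass $h(0)\leqslant1$. Thus
$$1-h(z)=1-h(0)+\frac12\int|e^{i\zeta\cdot z}-1|^2m_k(d\zeta),$$
which shows that $\sqrt{1-h}$ is subadditive. Since $d\geqslant2$, every $z$ is a sum of at most $|z|/r_\tau+2$ vectors of length $r_\tau$. Therefore
$$1-h(z)\leqslant|k|^2(|z|+2r_\tau)^2/(2d).$$
Let $\tau\to0$. Then divide by $|k|^2/(2d)$ and let $k\to0$ along a sequence. Fatou's lemma gives
$$\mathbb E\big[|Z'|^2\,\big|\,Z\big]\leqslant|Z|^2 .$$

The function $\vartheta(s)=s/(1+s)$ is bounded, strictly increasing and strictly concave. Jensen's inequality gives $\mathbb E[\vartheta(|Z'|^2)\,|\,Z]\leqslant\vartheta(|Z|^2)$. The two sides have the same expectation, so equality holds almost surely. This forces $|Z'|=|Z|$. ∎

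*Proof of Theorem 5.1(a).* Suppose the claim fails. Then there are flows and balls as in Proposition 5.2 with $\langle\mathsf N_j\rangle_{B_j}>\eta$. By the two propositions, $\langle\mathsf S_j\rangle_{B_j}\to0$ along a subsequence.

Let $\mu'$ be a probe with a spectral well, which exists by Lemma 3.6. Mark the quantities defined from it with a prime. For $0\leqslant f\leqslant1$ and $L>0$,
$$\int f\,d\mu'\leqslant L\int f\,d\mu+\mu'(\rho'>L\rho). \tag{5.3}$$
The last term tends to $0$ as $L\to\infty$, and the same holds with $\mu$ and $\mu'$ exchanged. So $\langle\mathsf S'_j\rangle_{B_j}\to0$, and (4.3) gives $\langle|\mathsf H_j'|\rangle_{B_j}\to0$.

Choose $0\leqslant\chi\leqslant1$ that vanishes outside $B_j$, equals $1$ on the concentric ball of radius $R_j-\sqrt{R_j}$, and satisfies $|\nabla\chi|\leqslant R_j^{-1/2}$. Proposition 4.4 yields $\langle\mathsf N'_j\rangle_{B_j}\to0$. The exchanged form of (5.3) then gives $\langle\mathsf N_j\rangle_{B_j}\to0$, a contradiction. The statement for $\mathsf D_\varphi$ follows from (2.1) and Jensen's inequality. ∎

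### 5.2. Probes that miss deformation

*Proof of Theorem 5.1(b).* We cut a neighbourhood of $B$ into small cubes, shrink them, and carry them to exchangeable random positions. Assume $\delta<1$.

Choose $L,h>0$ with $\mu(|z|>L)\leqslant\delta$ and $\mu(|z|\leqslant\sqrt d\,h)\leqslant\delta$. Take a finite part of the cubic grid of mesh $h$ and shift it by a vector $\tau$ uniform on $[0,h)^d$. Choose this part so large that it covers the $L$-neighbourhood of $B$ for every shift. Let $c_1,\dots,c_n$ be the centres of its cells. Let $C_i$ be the closed concentric cube that fills a fraction $1-\delta$ of cell $i$.

Let $(U_i)$ represent $\mu$ and be independent of $(\tau,Y)$. Set
$$p_i(s)=(1-s)c_i+sU_i,\qquad0\leqslant s\leqslant1.$$
A collision $p_i(s)=p_j(s)$ requires $U_i-U_j$ to lie on the fixed line $\mathbb R(c_i-c_j)$. This has probability zero. We can therefore choose $r>0$ so that the event
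$$G=\{|p_i(s)-p_j(s)|>4r\text{ for all }i\ne j\text{ and all }s\}$$
has probability at least $1-\delta$. Decrease $r$ until every translation by at most $2r$ changes $\mu$ by at most $\delta$ in total variation.

The flow has two stages.

*Shrinking.* Use the velocity $-\sum_i\psi_i(y)(y-c_i)$, where $\psi_i$ is smooth, equals $1$ on $C_i$, and is supported inside cell $i$. After a deterministic time, each $C_i$ has been contracted about its centre into $B_r(c_i)$.

*Transport.* On $G$, use the velocity $\sum_i(U_i-c_i)\,\psi((y-p_i(s))/r)$, where $\psi$ is smooth, equals $1$ on $B_1(0)$, and is supported in $B_2(0)$. The summands have disjoint supports, so $B_r(c_i)$ is translated onto $B_r(U_i)$. Off $G$, use zero velocity.

A smooth reparametrisation of time fits both stages into $[t_0,t]$.

Fix $x\in B$. With probability at least $1-4\delta$, we have $x\in C_i$ and $x+Y\in C_j$ for some $i\ne j$. This event depends only on $(\tau,Y)$. On its intersection with $G$,
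$$\Phi^x(Y)=U_j-U_i+\zeta,\qquad|\zeta|\leqslant2r,$$
where $i,j,\zeta$ are functions of $(\tau,Y)$. Conditionally on $(\tau,Y)$, the right-hand side has law $\mu$ translated by $\zeta$. Hence the law of $(Y,\Phi^x(Y))$ is within $6\delta$ of $\mu\otimes\mu$. Replacing $\delta$ by $\delta/6$ completes the proof. ∎

## 6. Case study: Gaussian probes

The flows of §5.2 are adapted to one ball and one time, and they are not Brownian. For a Gaussian probe these restrictions can be removed, and the KL divergence can be included. By scaling, it suffices to treat $\mu=\mathcal N(0,I)$.

Consider the matrix function
$$\mathsf C(z)=\Big(I+\frac{zz^\top-|z|^2I}{d-1}\Big)e^{-|z|^2/2}.$$
Its Fourier transform is a positive multiple of $(|k|^2I-kk^\top)e^{-|k|^2/2}$. So it is a smooth, isotropic, divergence-free covariance. Let $W_\ell$ be the Brownian vector field with spatial covariance $\mathsf C((x-y)/\ell)$, which is an infinite-dimensional noise. The equation
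$$dX_t=-X_t\,dt+W_\ell(dt,X_t) \tag{6.1}$$
generates a Brownian flow of smooth diffeomorphisms [11]. It is an isotropic Ornstein–Uhlenbeck flow in the sense of [2].

Put $b(r)=1-e^{-r^2/2\ell^2}$. Specialised to (6.1), Propositions 2.2, 2.5 and 2.6 of [2] state the following.

- The separation of two trajectories is a diffusion with generator $(I-\mathsf C(z/\ell)):\nabla^2-z\cdot\nabla$.
- Its length is a diffusion with generator $f\mapsto r^{1-d}(r^{d-1}bf')'-rf'$.
- The top Lyapunov exponent is $\lambda_1=d/(2\ell^2)-1$.
- If $\lambda_1>0$, the speed measure $r^{d-1}\exp\big(-\int_1^r s\,b(s)^{-1}ds\big)dr$ of the length process is finite and invariant.

**Theorem 6.1.** *Let $\mu=\mathcal N(0,I)$. Suppose that $\varphi(0+)<\infty$ and that $\varphi(u)=O(u^p)$ as $u\to\infty$ for some $p\geqslant1$. This includes the KL and chi-squared divergences. For $\ell^2\leqslant1/(2p)$, the flow of (6.1) satisfies*
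$$\sup_{t>t_0}\ \sup_{x\in\mathbb R^d}\mathsf D_\varphi(x)\leqslant C(d,\varphi,p)\,\ell^{d+2}. \tag{6.2}$$
*For fixed $T=t-t_0>0$, the law of $(Y,\Phi^x(Y))$ does not depend on $x$. As $\ell\to0$, it converges to the law of*
$$\big(Y,\ e^{-T}Y+\sqrt{1-e^{-2T}}\,Y'\big), \tag{6.3}$$
*where $Y'$ is an independent copy of $Y$. In particular, $\mathsf S$ has a positive limit.*

*Proof.* Let $w(z)=b(|z|)^{-\ell^2}$. Since $\ell^2b'=r(1-b)$, the radial logarithmic derivative of $w\rho$ is $-r/b$. Thus the radial part of $w\mu$ is a multiple of the speed measure, and it is invariant because $\lambda_1>0$. The law of the separation remains isotropic. Initially it is $\mu\leqslant w\mu$. Hence
$$\mu^x\leqslant w\mu\qquad\text{for all }x\text{ and }t. \tag{6.4}$$

Put $f=d\mu^x/d\mu$. We have $\varphi(u)\leqslant\varphi(0+)(1-u)$ for $u\leqslant1$, and $\varphi(u)\leqslant C(u^p-1)$ for $u\geqslant1$. Also $\int(1-f)_+d\mu=\int(f-1)_+d\mu$. So (6.4) gives
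$$\mathsf D_\varphi(x)\leqslant C\int(w^p-1)\,d\mu .$$
For $p\ell^2\leqslant1/2$ we have $w^p-1\leqslant p\ell^2b^{-1/2}\log(1/b)$. The function $b(|z|)^{-1/2}\log(1/b(|z|))$ is Lebesgue integrable because $d\geqslant2$, and by scaling its integral is $C\ell^d$. This proves (6.2).

Let $Z_s$ be the separation at time $s$. Then $Z_t=e^{-T}Y+M$, where $M$ is the terminal value of a continuous martingale with quadratic variation
$$\langle M\rangle=2\int_{t_0}^te^{-2(t-s)}\big(I-\mathsf C(Z_s/\ell)\big)ds .$$
By (6.4) and the preceding estimate, $\mathbb E|\mathsf C(Z_s/\ell)|\to0$ uniformly in $s$. So $\langle M\rangle$ is bounded and converges to $(1-e^{-2T})I$ in $L^1$. The exponential martingale identity
$$\mathbb E\big[\exp\big(ik\cdot M+\tfrac12k^\top\langle M\rangle k\big)\,\big|\,Y\big]=1$$
then gives $\mathbb E[e^{ik\cdot M}\,|\,Y]\to\exp(-(1-e^{-2T})|k|^2/2)$ in $L^1$. This proves (6.3). ∎

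In this example the noise separates pairs and the drift draws them together. The two effects almost cancel in the law of the separation. Theorem 4.2 shows that no flow with stretch of order one can produce such a cancellation for a probe $\mu_{\varepsilon,\varkappa}$ with fixed $\varepsilon>0$ and $\varkappa>0$.

## 7. Conclusions and future work

The choice of initial measure decides whether a low divergence rate field can be read as nearly rigid motion. For probes that are not completely positive, this reading is valid on average over large balls, for every divergence considered. For completely positive probes it fails for all bounded divergences, and for Gaussian probes it also fails for the KL divergence. The rigidity statements concern the scale of the probe and give no bound on deformation at much smaller scales.

Three matters are not settled here. We obtain no rate for probes with $\hat\mu\geqslant0$ that are not completely positive. We have not extended Theorem 5.1(b) to unbounded divergences for general probes. Finally, our results apply to flows on a torus through their lifts to $\mathbb R^d$, but we have not treated the field defined from separations taken modulo the lattice.

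## Appendix A. Further proofs

### A.1. Proof of Lemma 3.6

All moments of $\mu_{\varepsilon,\varkappa}$ are finite. By scaling, take $\varepsilon=1$. The radial profile of $\hat\mu$ is $F(s)=\psi(s)e^{-\varkappa^2s^2/2}$, where
$$\psi(s)=\Gamma(\tfrac d2+1)(2/s)^{d/2}J_{d/2}(s)=\prod_{n\geqslant1}(1-s^2/j_n^2),$$
and $j_1<j_2<\cdots$ are the positive zeros of $J_{d/2}$ [14]. Bessel's equation reads $\psi''+(d+1)\psi'/s+\psi=0$, so $\psi^2+\psi'^2$ is nonincreasing.

The function $\psi$ is nonnegative on $[0,j_1]$ and negative on $(j_1,j_2)$. Let $s_1$ be a critical point in the latter interval. For $s>s_1$ we have $|\psi(s)|\leqslant|\psi(s_1)|$, and hence $|F(s)|<|F(s_1)|$. All global minimisers of $F$ therefore lie in $(j_1,j_2)$. On that interval,
$$(\log|F|)''=-\varkappa^2-\sum_n\big[(s-j_n)^{-2}+(s+j_n)^{-2}\big]<0.$$
So $F$ has a unique global minimiser $s_0$, with $F(s_0)<0$ and $F''(s_0)>0$. Since $F(s)\to0$ at infinity, the dilation that moves $s_0$ to $1$ gives (3.2). ∎

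### A.2. Optimality in Theorem 4.2

Let $\phi(x)=e^{\pm s}x$, with the two signs equally likely and $s>0$ small. All the fields are constant in $x$, and $\mathsf N\geqslant\mathsf S\geqslant cs^2$. The density of $\mu^x$ is $\frac12(\rho_s+\rho_{-s})$, where $\rho_s(z)=e^{-ds}\rho(e^{-s}z)$.

The density $\rho$ is an average of Gaussians with centres in $B_\varepsilon(0)$. Hence, uniformly for small $|s|$,
$$|\partial_s^2\rho_s(z)|\leqslant Ce^{-0.4|z|^2/\varkappa^2},\qquad\rho(z)\geqslant ce^{-0.6|z|^2/\varkappa^2}.$$
The first-order terms in $s$ cancel, so
$$\int\big(\tfrac12(\rho_s+\rho_{-s})-\rho\big)^2\rho^{-1}dz\leqslant Cs^4 .$$
This is the chi-squared divergence, which dominates the KL and Hellinger divergences.

Suppose that (4.2) held with $\mathsf D_\varphi^\alpha$ in place of $\mathsf V$. Using $\chi(\cdot/R)$ and letting $R\to\infty$ would give $s^2\leqslant Cs^{4\alpha}$ for all small $s$. Hence $\alpha\leqslant1/2$. ∎
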